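# An Analysis of Multiterminal Cuts of Small Relative Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiclass mincut learner labels a graph by solving a multiterminal minimum cut problem, which has no polynomial time approximation scheme unless P = NP. Its error bound is informative only when the cut is small relative to the minimum $k$-cut of the graph. I ask how hard the problem is in that regime. Let $\kappa$ be the largest number of pieces into which the graph can be cut for the price of an optimal labeling; this is at most the complexity term of the error bound. I give a randomized $(1+\varepsilon)$-approximation running in time $(2/\varepsilon)^{O(\kappa)}$ times a polynomial, for arbitrary weights and any number of classes. Exact solution is W[1]-hard in $\kappa$ with only three training vertices, and an exponent $o(\kappa)$ would transfer to the clique problem. I also show that in a $\lambda$-edge-connected graph the classical bound $4^b$ on the number of important cuts of size $b$ can be replaced by $(2+\lambda)^{O(b/\lambda)}$, which is tight up to the constant in the exponent.

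## 1. Introduction

When a few vertices of a graph carry class labels, a natural way to label the others is to minimize the weight of the edges whose endpoints disagree. With two classes this takes one maximum flow (Blum & Chawla, 2001). With $k\ge3$ classes, (Hanneke, 2006) reduces it to the multiterminal, or multiway, minimum cut problem, and notes that this problem is MAX-SNP-hard (Dahlhaus et al., 1994). The same paper bounds the prediction error of a labeling in terms of its *relative cut size* $\rho$, the ratio of its cut size to the minimum $k$-cut size of the graph. These two observations are not connected there. Since the learner comes with a guarantee only when $\rho$ is small, one may ask: **is the multiterminal cut problem still hard when its optimum has small relative size?**

Existing algorithms do not settle this. The best published polynomial time ratio for general $k$ is $1.2787$ (Brakensiek et al., 2026). Random contraction lists all candidate labelings in time $n^{O(k\rho)}$. The exponent in the number of candidates is now known exactly (Gupta et al., 2022; Cong & Xu, 2026), and it grows linearly in $k\rho$, so listing cannot be made much faster. In unweighted graphs the problem is fixed-parameter tractable in the *number* $b$ of cut edges (Marx, 2006; Xiao, 2010), with running time $1.84^b$ times a polynomial (Cao et al., 2014), and weights can be added if the number of cut edges remains the parameter (Kim et al., 2024). But a cut of constant relative size may contain a number of edges that grows with $n$. The closest result in spirit is the $(k/\varepsilon)^{O(k)}n^{O(1)}$ approximation scheme of (Lokshtanov et al., 2020) for minimum $k$-cut, where there are no terminals.

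In this paper I show that the answer depends on whether an exact optimum is required. If a factor $1+\varepsilon$ is tolerated, the base $n$ in $n^{O(k\rho)}$ can be replaced by $2/\varepsilon$. In particular, there is a polynomial time approximation scheme whenever $k\rho=O(\log n)$. If it is not tolerated, the problem is as hard as finding a clique of size proportional to $\rho$.

Section 2 fixes notation. Section 3 defines the parameter and the spanning trees that guide the algorithms. Section 4 contains the main results: an exact algorithm for integer weights, the approximation scheme, and the hardness theorem.

## 2. Multiclass Mincut Labeling

Let $G=(V,E)$ be an undirected graph on $n$ vertices with positive rational edge weights $w$. For disjoint $A,B\subseteq V$, write $w(A,B)$ for the weight of the edges between them, and let $d(A)=w(A,V\setminus A)$. The training vertices form disjoint nonempty sets $L_1,\dots,L_k$, with $k\geq2$. The notation $O^*$ hides a factor polynomial in the input length, of degree independent of all parameters.

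**Definition 1.** *A labeling $h:V\to\{1,\dots,k\}$ is* consistent *if it gives label $i$ to all of $L_i$, for every $i$. Its* cut size *$c(h)$ is the weight of the edges whose endpoints have different labels. Let $c^*$ be the least cut size of a consistent labeling, and call a consistent labeling* optimal *if it attains $c^*$.*

The case $c^*=0$ is solved by computing connected components, so assume $c^*>0$.

**Definition 2.** *For disjoint nonempty $S,R\subseteq V$, an $(S,R)$-cut is a set $Y$ with $S\subseteq Y\subseteq V\setminus R$. Let $\mu(S,R)$ be the least value of $d(Y)$ over these sets. For $\delta\ge0$, let $X_\delta(S,R)$ be the union of all $(S,R)$-cuts $Y$ with $d(Y)\le\mu(S,R)+\delta$.*

The value $\mu(S,R)$ cannot decrease when $S$ or $R$ grows. A vertex $v\notin R$ belongs to $X_\delta(S,R)$ exactly when $\mu(S\cup\{v\},R)\le\mu(S,R)+\delta$, so this set can be computed with $O(n)$ maximum flows.

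The following is the inequality behind the isolation lemma of (Dahlhaus et al., 1994).

**Lemma 1.** *Let $U=h^{-1}(i)$ and $Y\subseteq V$. Giving label $i$ to all of $Y$ increases the cut size of $h$ by at most $d(Y)-d(Y\cap U)$.*

*Proof.* Put $B=Y\setminus U$. Every newly cut edge joins $B$ to $V\setminus Y$, and every edge between $B$ and $Y\cap U$ ceases to be cut. The increase is therefore at most $w(B,V\setminus Y)-w(B,Y\cap U)=d(Y)-d(Y\cap U)$. □

## 3. A Scale-Free Measure of Cut Size

**Definition 3.** *Let $c_j(G)$ be the least weight of the edges between parts, over all partitions of $V$ into $j$ nonempty parts. Write $\lambda=c_2(G)$ for the edge connectivity, and define*
$$\kappa=\max\{j\le n \mid c_j(G)\le c^*\}.$$

An optimal labeling shows that $\kappa\ge k$. Now take a partition witnessing $\kappa$. The values of $d$ on its parts sum to at most $2c^*$, so cutting off the $j-1$ cheapest parts gives $c_j(G)\le2(j-1)c^*/\kappa$ for $2\le j\le\kappa$. Hence, whenever the denominators are positive,
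$$\kappa\le\frac{2c^*}{\lambda}\qquad\text{and}\qquad\kappa\le2(k-1)\frac{c^*}{c_k(G)}.\tag{1}$$
The last expression is the complexity term $\bar{\mathfrak s}=2(k-1)\rho$ of the explicit error bound in (Hanneke, 2006), evaluated at an optimal labeling. Every running time below therefore also holds with $\bar{\mathfrak s}$ in place of $\kappa$.

I use the tree packing theorem (Nash-Williams, 1961; Tutte, 1961) in its algorithmic form (Barahona, 1995). *If a weighted graph has edge connectivity at least $\theta>0$, one can compute in polynomial time a distribution on polynomially many spanning trees that contains each edge $e$ with probability at most $2w(e)/\theta$.* Using such trees to locate small cuts is an idea of (Karger, 2000; Thorup, 2008). It has the following consequence, proved in Appendix A.

**Lemma 2.** *In polynomial time one can compute a positive integer $r\le\kappa$, a number $\theta$ with $r\theta\le c^*\le2r\theta$, and a list of trees with vertex set $V$, such that:*

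*(a) every family of disjoint nonempty subsets of $V$ has at most $r$ members $P$ with $d(P)<\theta$;*

*(b) every optimal labeling cuts at most $6r$ edges of some tree in the list.*

The trees need not be subgraphs of $G$. Once a tree $T$ is fixed, $t(U)$ denotes the number of its edges with exactly one endpoint in $U$, and $t(h)$ the number of its edges cut by $h$.

## 4. Running Time Bounds

Both algorithms try each tree $T$ from Lemma 2 and build the classes one at a time.

**Definition 4.** *A* run *consists of phases $i=1,\dots,k-1$. Phase $i$ starts from*
$$S=L_i,\qquad R=X_1\cup\dots\cup X_{i-1}\cup\bigcup_{j\ne i}L_j.$$
*It enlarges $S$ and $R$, keeping them disjoint, and returns an $(S,R)$-cut $X_i$. The run outputs the consistent labeling that gives label $i$ to $X_i$ and label $k$ to all remaining vertices.*

*Given the current $S$ and $R$ and an $(S,R)$-cut $X$, a vertex is* free *if it lies outside $X\cup R$. Adding a free vertex to $S$ when no edge of $T$ joins $X$ to a free vertex is called a* jump.

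**Lemma 3.** *If a phase makes $j$ jumps and returns $X_i$, then $j+1\le t(X_i)$.*

*Proof.* When the phase jumps to $v$, every path in $T$ from $v$ to the current $S$ meets $R$, and so leaves $X_i$. Thus the $j$ jump vertices and any one vertex of the initial $S$ lie in distinct components of $T[X_i]$. Since $T$ is connected and $X_i\ne V$, each of these components has a tree edge leaving $X_i$. □

I begin with integer weights, where the main idea appears in its simplest form.

**Theorem 1.** *(Exact) For integer weights, an optimal labeling can be found deterministically in time $O^*\big((2+c^*/\kappa)^{O(\kappa)}\big)$. For a connected graph this is at most $O^*\big((2+\lambda)^{O(c^*/\lambda)}\big)$.*

This improves on $O^*(1.84^{c^*})$ once $\lambda$ exceeds an absolute constant, and the base of the exponential tends to $1$ as $\lambda$ grows.

Following (Marx, 2006), call an $(S,R)$-cut $U$ *important* if every component of $G[U]$ meets $S$ and every $(S,R)$-cut $U'\supsetneq U$ has $d(U')>d(U)$. Such cuts are usually found by branching at the boundary of the largest minimum cut (Chen et al., 2009; Xiao, 2010). Trees and important cuts also appear together in the $k$-cut algorithms of (Gupta et al., 2018). The new point here is that the tree predicts the correct branch almost every time.

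*Proof of Theorem 1.* A phase asks yes/no questions as follows, breaking ties by a fixed rule.

1. Compute $X=X_0(S,R)$.
2. If an edge of $T$ joins $X$ to a free vertex $v$, ask about $v$. The *expected* answer is yes.
3. Otherwise, if an edge of $G$ joins $X$ to a free vertex $v$, ask about $v$. The *expected* answer is no.
4. If neither edge exists, return $X$. Otherwise add $v$ to $S$ on a yes, or to $R$ on a no, and go to step 1.

Let $U$ be important for the initial pair $(S,R)$, and answer yes exactly when $v\in U$. I claim that
$$\text{the phase returns }U\text{ after at most }2d(U)\text{ expected and }2t(U)\text{ unexpected answers.}\tag{2}$$

The set $U$ remains an $(S,R)$-cut throughout. For any current minimum cut $Y$, submodularity gives $d(U\cup Y)\le d(U)+d(Y)-d(U\cap Y)\le d(U)$, so $Y\subseteq U$. Hence $X\subseteq U$ at all times. On termination no edge of $G$ joins $X$ to $U\setminus X$. Every component of $G[U]$ meets $S\subseteq X$, so $X=U$.

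Each yes raises $\mu(S,R)\le d(U)$ by at least one, so there are at most $d(U)$ of them. Each no in step 3 exhibits a new edge of $G$ leaving $U$, so there are at most $d(U)$ of those. This bounds the expected answers. Each no in step 2 exhibits a new edge of $T$ leaving $U$, and each yes in step 3 is a jump. With Lemma 3, this proves (2).

Now discard the components of $G$ that contain no training vertex. This preserves $c^*$ and cannot increase $\kappa$. Choose an optimal labeling whose classes $U_1,\dots,U_k$ make $(|U_1|,\dots,|U_k|)$ lexicographically largest. If the earlier phases returned $U_1,\dots,U_{i-1}$, then $U_i$ is important at the start of phase $i$. Indeed, by Lemma 1 a strictly larger cut of no greater value would give a lexicographically larger optimum. Also, a component of $G[U_i]$ missing $L_i$ could take the label of a neighbor, which would lower the cut size.

For a tree as in Lemma 2(b), summing (2) over the phases shows that this labeling is produced by at most $4c^*\le p:=\lceil8r\theta\rceil$ expected answers and at most $24r$ unexpected ones. It therefore suffices to try all strings with exactly $p$ expected and $24r$ unexpected answers, ignoring unused answers and abandoning a run that exhausts its string. Since $p\le 8c^*$, the number of strings is
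$$\binom{p+24r}{24r}=(2+c^*/r)^{O(r)}.$$
The function $x\mapsto x\ln(2+c^*/x)$ is increasing, so $r\le\kappa$ and (1) give both bounds. □

The same argument refines the bound $4^b$ on the number of important cuts of value at most $b$ (Chen et al., 2009).

**Corollary 1.** *In a graph with integer weights and edge connectivity at least $\lambda\ge1$, the number of important $(S,R)$-cuts $U$ with $d(U)\le b$, for an integer $b$, is at most*
$$2\,\big(e(1+\lambda/4)\big)^{8b/\lambda}.$$
*For every integer $\lambda\ge2$ and every positive multiple $b$ of $2\lambda$, some such graph has at least $\lambda^{b/(2\lambda)}$ of them.*

*Proof.* By tree packing and Markov's inequality, each such $U$ has $t(U)\le4b/\lambda$ with probability at least $1/2$. So one tree achieves this for at least half of them. By (2), these number at most $\binom{2b+u}{u}$, where $u=\lfloor8b/\lambda\rfloor$. The upper bound follows from $\binom{2b+u}{u}\le(e(1+2b/u))^u$, whose right side increases with $u$.

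For the lower bound let $b=2j\lambda$. Join each of $j\lambda$ vertices to a source with weight $1$ and to a sink with weight $\lambda$. The source together with any $j$ of these vertices is an important cut of value at most $b$, and $\binom{j\lambda}{j}\ge\lambda^j$. □

With general weights a yes may raise $\mu$ by an arbitrarily small amount, so the number of questions is no longer controlled. Rounding the weights does not help, since a cut may consist entirely of very light edges. Sampling the edges leaves a factor $\log n$ in the base. The main theorem removes the dependence on both $n$ and the weights.

**Theorem 2.** *(Approximate) For arbitrary weights, any number of classes, and $0<\varepsilon\le1$, a randomized algorithm running in time $O^*\big((2/\varepsilon)^{O(\kappa)}\big)$ outputs a consistent labeling that has cut size at most $(1+\varepsilon)c^*$ with probability at least $1/2$.*

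The plan is to replace $X_0$ by $X_\delta$, so that every yes raises $\mu$ by more than $\delta$. The danger is that $X_\delta$, a union of many nearly minimum cuts, might be far from minimum. The next lemma shows that this can happen only if the graph has many cheap disjoint pieces. Its proof is in Appendix B.

**Lemma 4.** *For some $m\ge1$, the set $X=X_\delta(S,R)$ contains disjoint nonempty sets $P_1,\dots,P_m$ such that*
$$d(X)\le\mu(S,R)+m\delta\qquad\text{and}\qquad\sum_{j=1}^md(P_j)\le2d(X)+m\delta.$$

*Proof of Theorem 2.* Apply Lemma 2 and rescale so that $\theta=1$; then $r\le c^*\le2r$. Put $\delta=\varepsilon/56$. Given a tree $T$, add weight $2\delta$ to each of its edges, creating the edge if necessary. In this proof $w$, $d$, $\mu$ and $X_\delta$ refer to the new weights, while $c$ and $c^*$ refer to the old ones. A labeling thus has new cut size
$$c'(h)=c(h)+2\delta\,t(h).$$
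Lemma 2(a) still holds, since weights have only increased. A phase repeats the following steps until it stops.

1. Compute $X=X_\delta(S,R)$.
2. If an edge $\{x,v\}$ of $T$ joins $x\in X$ to a free vertex $v$, choose one such edge and do one of the following.
   - With probability $1-\delta$, *accept*: add $v$ to $S$.
   - With probability $\delta$, *reject*: add $x$ to $S$ and $v$ to $R$.
3. Otherwise do one of the following, each with probability $1/2$.
   - *Stop* and return $X$.
   - *Jump*: draw an edge leaving $X$ with probability proportional to its weight, and add its outer endpoint to $S$. Abandon the run if there is no such edge or the endpoint is in $R$.

Every accept, reject or jump enlarges $S\cup R$, so a run takes polynomial time.

*Guided runs.* Fix an optimal labeling and a tree of which it cuts at most $6r$ edges. For the analysis, maintain a consistent labeling $h$, initially this optimum. The invariant during phase $i$ is that $h^{-1}(j)=X_j$ for $j<i$ and that $U=h^{-1}(i)$ is an $(S,R)$-cut. Call a run *guided* if every choice agrees with the following rules.

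- In step 2 with $v\in U$, it accepts, and $h$ is unchanged.
- In step 2 with $v\notin U$, it rejects. Before $S$ and $R$ are updated, choose an $(S,R)$-cut $Y\ni x$ with $d(Y)\le\mu(S,R)+\delta$, and give label $i$ to $Y$. Since $Y\subseteq X$, the vertex $v$ stays outside class $i$. Since $Y\cap U$ is an $(S,R)$-cut, Lemma 1 shows that $c'(h)$ rises by at most $\delta$.
- In step 3 with $w(X,U\setminus X)>\delta\,d(X)$, it jumps to a vertex of $U$, and $h$ is unchanged.
- In step 3 with $w(X,U\setminus X)\le\delta\,d(X)$, it stops. Give label $i$ to $X$, which by Lemma 1 costs at most $d(X)-\mu(S,R)$. Then give label $k$ to $U\setminus X$. The only edges newly cut by this second change join $U\setminus X$ to $X$, so it costs at most $\delta\,d(X)$.

No change affects the label of a training vertex or of an earlier $X_j$. The invariant is therefore preserved, and the final $h$ is the output $\hat h$ of the run.

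*Quality of a guided run.* Write $C=c'(\hat h)$ and $\tau=t(\hat h)$. Then
$$\sum_{i<k}d(X_i)\le2C,\qquad\sum_{i<k}t(X_i)\le2\tau.$$
An edge rejected in phase $i$ has $x\in X_i$ and $v\notin X_i$, so $\hat h$ cuts it. It is never chosen again, because $v\in R$ for the rest of that phase and $x\in R$ in all later phases. Thus there are at most $\tau$ rejections.

Apply Lemma 4 at the end of each phase, and let $M$ be the total number of sets obtained. They are pairwise disjoint, because the $X_i$ are. By Lemma 2(a),
$$M-r\le\sum_Pd(P)\le4C+M\delta,$$
and so $M\le2r+5C$. Adding all the increases of $c'(h)$ to its initial value gives
$$C\le(c^*+12\delta r)+\delta\tau+\delta M+2\delta C\le c^*+14\delta r+\delta\tau+7\delta C.$$
The weight added to the tree now pays for the rejections. Put $D=C-\delta\tau=c(\hat h)+\delta\tau$. Since $C\le2D$ and $r\le c^*$, the last inequality yields $D\le(1+14\delta)c^*+14\delta D$. As $\delta\le1/28$,
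$$c(\hat h)+\delta\tau=D\le\frac{1+14\delta}{1-14\delta}\,c^*\le(1+56\delta)c^*=(1+\varepsilon)c^*.\tag{3}$$
So every guided run outputs a $(1+\varepsilon)$-approximation.

*Probability of a guided run.* Since $c(\hat h)\ge c^*$, inequality (3) also gives $\tau\le56c^*\le112r$ and $C\le4c^*\le8r$. Each accept raises $\mu(S,R)$ by more than $\delta$, and $\mu(S,R)\le d(X_i)$ throughout phase $i$. A guided run therefore has at most $2C/\delta\le16r/\delta$ accepts. By Lemma 3 it has at most $2\tau$ jumps and stops together, and hence at most $3\tau\le336r$ choices other than accepts.

Condition on any guided history. The next choice follows the rules with probability $1-\delta$ if they call for an accept, and with probability at least $\delta/2$ otherwise. The probability that the whole run is guided is the expected product of these conditional probabilities, under the process in which each choice is conditioned to follow the rules. The counts above hold for every guided run, so this probability is at least
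$$\pi=(1-\delta)^{16r/\delta}(\delta/2)^{336r}\ge4^{-16r}(\delta/2)^{336r}.$$
Perform $\lceil1/\pi\rceil$ independent runs for each tree and return the labeling of least original cut size, or any consistent labeling if all runs are abandoned. Since $r\le\kappa$, the theorem follows. □

The scheme also applies when training errors are allowed at a price $\gamma$ each. Add $k$ new vertices, join the $i$th to every vertex of $L_i$ with weight $\gamma$, and regard only the new vertices as labeled. The parameter is then at most $k$ plus the number of pieces into which $G$ can be cut for the price of the penalized optimum.

Returning to the learner, let $n_\ell<n$ be the number of training vertices.

**Corollary 2.** *Suppose the explicit bound of (Hanneke, 2006, Theorem 2) is below $1$ for some consistent labeling. Then $\kappa<2n_\ell/\ln(n/n_\ell)$. In particular, on such instances with $n_\ell=O(\log^2n)$, Theorem 2 is a polynomial time approximation scheme.*

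*Proof.* That bound applies when $2k\rho<n$, and it is at least
$$\sqrt{\frac{\bar{\mathfrak s}}{2n_\ell}\ln\frac{kne}{\bar{\mathfrak s}+1}},\qquad\bar{\mathfrak s}=2(k-1)\rho\ge\kappa.$$
The logarithm is at least $1$, so $\bar{\mathfrak s}<2n_\ell$. Substituting this back shows that the logarithm is at least $\ln(n/n_\ell)$, and the claim follows. □

The last theorem shows that approximation is essential. Its proof is in Appendix C.

**Theorem 3.** *(Hardness) Deciding whether a graph has a clique of size $q$ reduces in polynomial time to computing $c^*$ in a simple unweighted graph with three training vertices and $c^*/\lambda\le3q+1$. In particular $\kappa\le6q+2$, and computing $c^*$ is W[1]-hard in the parameter $\kappa$.*

On these instances $\varepsilon=n^{-2}$ forces an exact answer. So for any computable $F$, a scheme running in time $F(\kappa)(n/\varepsilon)^{O(1)}$ would give a fixed-parameter algorithm for the clique problem, randomized if the scheme is. A scheme running in time $F(\kappa)(n/\varepsilon)^{o(\kappa)}$ would find $q$-cliques in $N$-vertex graphs in time $F'(q)N^{o(q)}$. In this sense the exponent in Theorem 2 has the right order.

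## 5. Discussion and Open Problems

Relative cut size was introduced to measure how many labels a learner needs. The results above show that it also controls the cost of nearly optimal labeling. They are statements about optimization: improving the approximation ratio from a constant to $1+\varepsilon$ changes the error bound by only a constant factor. I have also made no attempt to reduce the constants in the exponents, which are far too large for practical use.

Two questions seem natural. The first is whether Theorem 2 can be made deterministic with the same running time. The accept, reject and stop decisions can be enumerated as in Theorem 1, so only the choice of the jump edge is at issue. The second is whether other problems that are fixed-parameter tractable in the number of cut edges, such as multicut and edge bipartization, have approximation schemes in the ratio of the optimum to the edge connectivity. Corollary 1 and Lemma 4 concern only two-sided cuts, and may be useful there.

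## A. Proof of Lemma 2

*Proof.* Let $c_0=\frac12\sum_i\mu\big(L_i,\bigcup_{j\ne i}L_j\big)$. Each class of an optimal labeling is a cut for the corresponding term, so $c_0\le c^*$. Deleting the edges that leave the $k$ minimizing cuts separates the sets $L_i$ from one another, so $c^*\le2c_0$ (Dahlhaus et al., 1994).

For $r=1,2,\dots$, put $\theta=c_0/r$ and apply the following standard splitting procedure, which is also used by (Lokshtanov et al., 2020). Start with the single part $V$. As long as the subgraph induced by some part has a cut of weight below $\theta$, split that part along the cut. Take the first $r$ for which this ends with at most $r$ parts. Then $r\le\kappa$, since for $r=\kappa$ the first $\kappa$ splits would create $\kappa+1$ parts at total weight less than $c_0\le c^*$.

A set $P$ with $d(P)<\theta$ cannot separate two vertices of the same part, so it is a union of parts. This proves (a).

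Link the parts in a path by adding at most $r-1$ edges of weight $\theta$. The resulting graph has edge connectivity at least $\theta$. Let the list be the support of its tree packing. An optimal labeling cuts at most $2(c^*+r\theta)/\theta\le6r$ edges of a random tree in expectation, which proves (b). □

## B. Proof of Lemma 4

*Proof.* The use of the private parts of a minimal family of cuts follows (Kamidoi et al., 2007; Beideman et al., 2023), who uncross exact minimum cuts. Here a residual flow accounts for the slack $\delta$.

Let $\varphi$ be a maximum flow from $S$ to $R$, written as an antisymmetric function on ordered pairs of vertices. Let $a(u,v)=w(u,v)-\varphi(u,v)\ge0$, and extend $a$ and $\varphi$ to pairs of sets by summation. Every $(S,R)$-cut $Y$ satisfies
$$a(Y,V\setminus Y)=d(Y)-\mu(S,R).$$

Among the cuts of value at most $\mu(S,R)+\delta$, choose an inclusion-minimal family $Y_1,\dots,Y_m$ with union $X$. Call a pair $(u,v)$ *marked* if some $Y_j$ contains $u$ but not $v$. The sum of $a$ over the marked pairs is at most $m\delta$. Every pair leaving $X$ is marked, and this gives the first inequality.

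Let $P_j$ consist of the vertices that belong to $Y_j$ and to no other member of the family. These sets are disjoint, and they are nonempty by minimality. If $m=1$ then $P_1=X$ and the second inequality is immediate. Otherwise $P_j$ avoids $S\cup R$, so conservation of flow gives
$$\varphi(X\setminus P_j,P_j)=\varphi(P_j,V\setminus X)\le w(P_j,V\setminus X).$$
Consequently,
$$d(P_j)=w(X\setminus P_j,P_j)+w(P_j,V\setminus X)\le a(X\setminus P_j,P_j)+2w(P_j,V\setminus X).$$
A vertex of $X\setminus P_j$ lies in some $Y_l$ with $l\ne j$, so every pair in $(X\setminus P_j)\times P_j$ is marked. These sets of pairs are disjoint for different $j$. Summing over $j$ gives the second inequality. □

## C. Proof of Theorem 3

*Proof.* Let $H$ be a simple graph on $\{0,\dots,N\}$, with $2\le q\le N+1$. Put $g(u,v)=0$ if $u$ and $v$ are adjacent in $H$, and $g(u,v)=1$ otherwise. For variables $x_i,y_i,z_i\in\{0,\dots,N\}$, $1\le i\le q$, define
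$$\Psi=\sum_{i<j}\Big(g(z_i,x_j)+2x_j(y_i+z_i-N)\Big)+A\sum_i\Big((x_i+y_i-N)^2+(y_i+z_i-N)^2\Big),$$
where $A=q^2N^2+1$. The first sum is at least $-q^2N^2$, so $\Psi\ge1$ if any square is nonzero. If all the squares vanish, then $z_i=x_i$ and $\Psi=\sum_{i<j}g(x_i,x_j)$. Thus $\min\Psi=0$ if $H$ has a $q$-clique, and $\min\Psi\ge1$ otherwise.

Give the $x$, $y$ and $z$ variables types $1$, $2$ and $3$ respectively, read modulo $3$. Apart from functions of a single variable, $\Psi$ is a sum of terms of the forms
$$g(z_i,x_j)+2z_ix_j,\qquad2x_jy_i,\qquad2Ax_iy_i,\qquad2Ay_iz_i.$$
Each is a function $F(\xi,\eta)$ of a variable $\xi$ of some type $l$ and a variable $\eta$ of type $l+1$. Its mixed differences
$$\gamma_{ab}=F(a,b)-F(a-1,b)-F(a,b-1)+F(a-1,b-1),\qquad1\le a,b\le N,$$
are nonnegative integers, since those of $g$ are at least $-2$.

Take three training vertices $s_1,s_2,s_3$, with $s_l$ in class $l$. For each variable $\xi$ of type $l$, add a path from $s_l$ to $s_{l+1}$ with interior vertices $p^\xi_1,\dots,p^\xi_N$. Every consistent labeling cuts each of these $3q$ paths. Call it *regular* if it cuts exactly one edge of each. Regular labelings correspond bijectively to values of the variables: $p^\xi_a$ has label $l$ if $a\le\xi$, and label $l+1$ otherwise.

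For each term $F(\xi,\eta)$, join $p^\xi_a$ to $p^\eta_b$ by a *cross edge* of weight $\gamma_{ab}$, omitting edges of weight zero. In a regular labeling its endpoints agree exactly when $a>\xi$ and $b\le\eta$. The indicator that it is cut is therefore
$$1-I[b\le\eta]+I[a\le\xi]\,I[b\le\eta].$$
Moreover, $\sum_{a\le\xi,\,b\le\eta}\gamma_{ab}=F(\xi,\eta)-F(\xi,0)-F(0,\eta)+F(0,0)$. So there are explicit integer functions $u_\xi$, one for each variable, such that on regular labelings
$$\Psi=(\text{weight of the cut cross edges})+\sum_\xi u_\xi(\xi).$$

Let the integer $B=N^{O(1)}$ bound the total weight of the cross edges and all values $|u_\xi|$, and put $K=2(3q+1)B+1$. On the path of $\xi$, give weight $K+u_\xi(a)$ to the edge that is cut when $\xi=a$. A regular labeling then has cut size $3qK+\Psi\le3qK+(3q+1)B$. Any other consistent labeling has cut size at least $(3q+1)(K-B)$, which is larger. Hence
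$$c^*=3qK+\min\Psi<(3q+1)(K-B).$$
The paths form a connected spanning subgraph with all weights at least $K-B$. So $\lambda\ge K-B$ and $c^*/\lambda\le3q+1$.

To remove the weights, merge parallel edges and let $W=N^{O(1)}$ be the total weight. Replace every vertex by a clique on $W+2$ vertices, and every edge of weight $\omega$ by a matching of size $\omega$ between the corresponding cliques. Keep one training vertex in the clique of each $s_l$. Splitting a clique cuts more than $W$ edges, so $c^*$ and $\lambda$ are unchanged. The bound on $\kappa$ follows from (1), and the clique problem is W[1]-hard in $q$ (Downey & Fellows, 1995). □
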